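# Effective sample size of a spatial survey for the codispersion map: A minimax approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a given allocation of sampling sites allows the codispersion map of two variables to be estimated when the variograms need not be smooth. The field is intrinsically stationary on a lattice, with sub-exponential standardized increments and short-range dependence. The loss is the squared error averaged over lags up to a given distance. If $M$ disjoint plots, of side twice that distance, contain $m_1\ge\dots\ge m_M$ sites, set $m_{M+1}=1$ and

$$\nu=\min_{1\le r\le M+1}\Big\{r\,m_r+\Big(\sum_{i=r}^M m_i^2\Big)^{1/2}\Big\}.$$

When the number of lags exceeds a constant multiple of $\nu$, every arrangement of the sites and every estimator have worst-case risk at least $c/\nu$. If plots of at least two sites are placed at random in a large region, and sites at random within them, a bandwidth-free estimator attains $1/\nu$ up to logarithms. In this regime the best rate for $n$ sites and $\ell$ distinct plot sizes is $n^{-(\ell+1)/(\ell+2)}$, and the best rate for independent uniform sites on a cube is $n^{-2/3}$, both up to logarithms.

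**Keywords:** Codispersion coefficient; Cross-variogram; Minimax risk; Sampling design

**AMS Subject Classification:** 62H11; 62G05; 62C20

## 1. Introduction

The codispersion coefficient (Matheron 1965) is the correlation between the increments of two spatial variables at a given lag. Plotted against the lag, it shows at which distances and in which directions the variables change together. Rukhin and Vallejos (2008) developed its sampling theory on grids. For scattered sites, Cuevas, Porcu and Vallejos (2013) introduced a Nadaraya-Watson estimator, building on García-Soidán (2007); see also Hall and Patil (1994). With independent sites and a three times differentiable cross-variogram, they obtained a pointwise mean square error of order $n^{-8/(8+d)}$ for the cross-variogram, and consistency for the coefficient. Their closing discussion raises the question of an effective sample size for later studies.

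The placement of sites for variogram estimation has a long history. Oliver and Webster (1986) used nested sampling, and Warrick and Myers (1987) optimized the distribution of the observed lags. Bogaert and Russo (1999), Diggle and Lophaven (2006) and Zimmerman (2006) optimized criteria computed in parametric models. Brus and de Gruijter (1994) estimated the variogram of a fixed realization by randomization. The closest finite-sample theory known to us concerns Toeplitz covariance matrices observed on few coordinates (Eldar et al. 2020; Musco and Sheth 2024). There, bounds on the total number of observations that are logarithmic in the dimension require approximately low rank. The error is also measured against the norm of the whole matrix, which does not control a ratio of variograms.

This paper identifies the effective sample size $\nu$ of an allocation of sites to plots. Under tail and dependence conditions, and on a sufficiently fine lattice, $1/\nu$ bounds the minimax risk from below for every arrangement of the sites. Random placement in a large region attains this bound up to logarithms. The upper bound needs no smoothness and no lower bound on the variograms beyond positivity.

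Section 2 explains the form of $\nu$, and Section 3 states the main results. The estimator is constructed in Section 4. Section 5 compares designs, and Section 6 discusses limitations.

## 2. A motivating example

The Pinus radiata survey analysed by Cuevas et al. (2013) covers a plantation with 468 sites about 150 metres apart. Should a much larger survey keep this even coverage?

Imagine that each stand has its own periodic structure, made of about $T$ waves of equal strength taken from a regional repertoire of $S$ waves. To estimate the map with squared error below $1/S$, one must learn the repertoire. A densely sampled plot reveals its own $T$ waves and no others, so $r$ such plots reveal at most $rT$. A plot with $m\le T$ sites resolves no single wave. It contributes through its pairs of sites an information of order $m^2/S^2$ about each one.

The repertoire therefore stays hidden if $S$ exceeds both $rT$ and the square root of $\sum m_i^2$ over the small plots. The least favourable $T$ gives $\nu$. This reasoning is heuristic, and Lemma A.1 makes it rigorous.

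## 3. Definitions and main results

Sites belong to $\mathbb Z^d$, the unit being the resolution of the recorded coordinates. For an integer $R\ge2$ put

$$H=\{k\in\mathbb Z^d:0<\|k\|_\infty\le R\},\qquad Q=\{0,\dots,2R-1\}^d,\qquad Q_k=Q\cap(Q-k).$$

Then $|Q_k|\ge R^d$ for $k\in H$. A *plot* is a translate of $Q$. Let $\mu$ be the uniform probability on $H$ and $\|\cdot\|$ the norm of $L^2(\mu)$. The positive constants $c,C$ depend only on $d$ and on any subscripts.

For a field $Z=(X,Y)$ and $U,V\in\{X,Y\}$, write $\Delta_kU(s)=U(s+k)-U(s)$ and

$$\gamma_{UV}(k)=\tfrac12\mathbb E[\Delta_kU(s)\Delta_kV(s)],\qquad \gamma_U=\gamma_{UU},\qquad \rho=\frac{\gamma_{XY}}{\sqrt{\gamma_X\gamma_Y}}.$$

Put $\sigma_U=\sqrt{2\gamma_U}$ and $\xi_U(s,k)=\Delta_kU(s)/\sigma_U(k)$. We use the following assumptions, with $K\ge1$.

- (A1) At every lag the increments have mean zero and second moments that do not depend on $s$. Moreover, $\gamma_X,\gamma_Y>0$ on $H$.
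- (A2) $\mathbb E\exp(|\xi_U(s,k)|/K)\le2$ for all $U$, $s$ and $k\in H$.
- (A3) $\sum_{s'}|\mathrm{Cov}\{\xi_U\xi_V(s,k),\,\xi_U\xi_V(s',k)\}|\le KR^d$ for all $U,V,s$ and $k\in H$.

Condition (A3) is a scale-free counterpart of (H1)-(H2) in Cuevas et al. (2013). Let $\mathcal F_K$ be the class of fields satisfying (A1)-(A3). A *design* is a list of $n\ge2$ sites, possibly random, independent of the field. One realization of $Z$ is observed at these sites. The minimax risk of the design is

$$\mathcal R=\inf_{\hat\rho}\sup_{Z\in\mathcal F_K}\mathbb E\|\hat\rho-\rho\|^2 .$$

For integers $m_1\ge\dots\ge m_M\ge1$ with sum $n$, set $m_i=1$ for $i>M$ and define

$$\nu=\min_{1\le r\le M+1}\Big\{r\,m_r+\Big(\sum_{i=r}^Mm_i^2\Big)^{1/2}\Big\}.\tag{1}$$

Note that $\nu\le M+1$.

**Theorem 3.1:** *There are $K_0,C_0$ depending only on $d$ with the following property. Suppose that, with probability at least $1/2$, the sites lie in $M$ disjoint plots containing $m_1,\dots,m_M$ of them. If $K\ge K_0$ and $R^d\ge C_0\nu$, then $\mathcal R\ge c/\nu$.*

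Any fixed set of sites is of this form, since the lattice can be partitioned into plots. The theorem thus covers grids, transects, close pairs and nested designs.

For the converse, let $D\subset\mathbb Z^d$ be finite and $m_M\ge2$. The *random plot design* draws corners $c_1,\dots,c_M$ independently and uniformly from $D$. It then draws $m_i$ sites independently and uniformly from $c_i+Q$.

Let $P_k$ be the law of $c+u$, with $c$ uniform on $D$ and $u$ independent and uniform on $Q_k$. The average of a function $F$ of the increments in a complete census is

$$\langle F\rangle_k=\sum_sP_k(s)\,F(\Delta_kX(s),\Delta_kY(s)).$$

The error of that census and the tails of the increments are measured by

$$\varepsilon(k)^2=\sum_{U,V}\big(\langle\xi_U\xi_V\rangle_k-\mathbb E\,\xi_U\xi_V\big)^2,\qquad \eta^2=\mathbb E\|\varepsilon\|^2,\qquad \tau(a)=\sup_{U,s,k\in H}\mathbb E[\xi_U^4\mathbf 1\{|\xi_U|>a\}].$$

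**Theorem 3.2:** *Consider a random plot design and a number $a\ge1$. For every field satisfying (A1), the estimators of Section 4 obey*

$$\mathbb E\|\hat\rho-\rho\|^2+\mathbb E\int\min\Big\{1,\sum_{U,V}\frac{(\hat\gamma_{UV}-\gamma_{UV})^2}{\gamma_U\gamma_V}\Big\}d\mu\le C\Big\{\eta^2+\tau(a)+\frac{a^4\log^3n\,\log R}{\nu}\Big\}.$$

Dependence enters this bound only through $\eta^2$. Under (A2), the choice $a=2K\log n$ gives $\tau(a)\le C_K/n$. Under (A3), expanding the variance gives

$$\eta^2\le4KR^d\max_{s,k}P_k(s)\le4KR^d/|D|.\tag{2}$$

If $|D|\ge n^2(4R)^d$, a union bound shows that the random plots are disjoint with probability at least $1/2$. The two theorems then combine as follows.

**Corollary 3.3:** *If $K\ge K_0$, $R^d\ge C_0\nu$ and $|D|\ge n^2(4R)^d$, the random plot design satisfies*

$$\frac c\nu\le\mathcal R\le\frac{C_K\log^7n\,\log R}{\nu}.$$

The remaining proofs are collected in Appendix A.

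## 4. Construction of the estimator

We first estimate the characteristic function of the increments, which involves only bounded variables; compare the generalized spectrum of Hong (1999). The variograms are then recovered at a scale selected separately for each lag.

### 4.1. *Characteristic Function of the Increments*

Fix $v\in\mathbb R^2$. Let $\Omega=\frac{2\pi}{3R}\{0,\dots,3R-1\}^d$, and let $\Pi$ be the Euclidean projection of $\mathbb R^\Omega$ onto the simplex of probability vectors. To the $j$th site $c_i+u_{ij}$ of plot $i$ attach the vector

$$w_{ij}(\omega)=(2/3)^{d/2}\exp\{\mathrm i\,v^TZ(c_i+u_{ij})-\mathrm i\,\omega^Tu_{ij}\},\qquad\omega\in\Omega.$$

For $1\le h\le m_i/2$, let $b_i'$ and $b_i''$ be the averages of $w_{ij}$ over $j\le h$ and over $h<j\le2h$. Define, coordinatewise,

$$I_i^h=\mathrm{Re}\big(b_i'\overline{b_i''}\big),\qquad\text{and put}\qquad\hat q_i^h=\Pi I_i^h,\qquad\hat q_i^0=0.$$

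**Lemma 4.1:** *There is $r_0\le M$ such that $\sqrt{r_0}\,m_{r_0}\ge\nu/(2\sqrt{\log(eM)})$ and $i\,m_i\ge\nu/2$ for all $i>r_0$.*

Put $r_j=2^jr_0$ and $h_j=\lfloor m_{r_j}/2\rfloor$. Let $J$ be the last index with $r_J\le M$, so that $h_{J+1}=0$. Form the blocks $B_0=\{1,\dots,r_0\}$ and $B_j=\{r_{j-1}+1,\dots,r_j\}$. With Av denoting an average, set

$$y=\mathop{\mathrm{Av}}_{i\in B_0}\big(I_i^{h_0}-\hat q_i^{h_1}\big)+\sum_{j=1}^J\mathop{\mathrm{Av}}_{i\in B_j}\big(\hat q_i^{h_j}-\hat q_i^{h_{j+1}}\big),\tag{3}$$

$$\hat\varphi(v,k)=\frac{|Q|}{|Q_k|}\sum_{\omega}(\Pi y)(\omega)\,e^{\mathrm i\omega^Tk}.$$

The telescoping in (3) is the multilevel Monte Carlo device of Heinrich (2001) and Giles (2008). The projection exploits an $\ell_1$ constraint, as in Donoho and Johnstone (1994) and Bhaskar, Tang and Recht (2013).

**Proposition 4.2:** *Let $\varphi(v,k)=\langle\exp(\mathrm i\,v^T\Delta_kZ)\rangle_k$. For every fixed realization of $Z$ and every $v$, expectation over the design gives*

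$$\mathbb E\|\hat\varphi(v,\cdot)-\varphi(v,\cdot)\|^2\le C\log n\,\log R/\nu.$$

### 4.2. *Scale Selection and the Cross-Variogram*

Compute $\hat\varphi$ from the odd-numbered plots only. If $F(z)=\int e^{\mathrm iv^Tz}\Lambda(dv)$ is real, with $\Lambda$ a finite complex measure, estimate $\langle F\rangle_k$ by

$$[F]_k=\mathrm{Re}\int\hat\varphi(v,k)\,\Lambda(dv).$$

We use two functions. The first is $g(x)=1-e^{-x^2}$, whose measure has total variation 2. The second is the triangular wave

$$\psi(x)=\arcsin(\sin x)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)x)}{(2j+1)^2},$$

whose measure has total variation $\pi/2$. Note that $|\psi(x)|\le|x|$, and $\psi(x)=x$ for $|x|\le1$.

*Step 1.* For $U\in\{X,Y\}$, take from each even-numbered plot the difference $\Delta$ between the values of $U$ at its first two sites. If $\Delta\ne0$, collect the integer powers of two in $[8|\Delta|,64a|\Delta|]$. List all collected values as $t_1<\dots<t_L$, and put $t_0=0$, $t_{L+1}=\infty$.

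*Step 2.* For each lag $k$, start from $(l,u)=(0,L+1)$. While $u>l+1$, put $j=\lfloor(l+u)/2\rfloor$. Replace $u$ by $j$ if $[g(\Delta_kU/t_j)]_k<1/(16a^2)$, and replace $l$ by $j$ otherwise. Return $\hat t_U=t_u$.

*Step 3.* Set

$$\hat\gamma_{UV}(k)=\tfrac12\,\hat t_U\hat t_V\,\big[\psi(\Delta_kU/\hat t_U)\,\psi(\Delta_kV/\hat t_V)\big]_k,$$

or zero if a scale is infinite. Let $\hat\rho$ be $\hat\gamma_{XY}/\sqrt{\hat\gamma_X\hat\gamma_Y}$ clipped to $[-1,1]$, or zero unless $\hat\gamma_X,\hat\gamma_Y>0$.

The selection is cheap because a variogram occupies few scales, however wide its range. The next lemma rests on the counting argument for dissociated sets (Tao and Vu 2006).

**Lemma 4.3:** *Assume (A1), and let $t_U^*(k)$ be the power of two in $[8a\sigma_U(k),16a\sigma_U(k))$. There is a nonrandom $H_U\subset H$ with $\mu(H\setminus H_U)\le1/n$ on which $t_U^*$ takes at most $C\log n$ values.*

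## 5. An application to the choice of design

By Corollary 3.3, comparing allocations reduces to evaluating (1).

**Proposition 5.1:**

*(i) If $m_1,\dots,m_M$ take $\ell$ distinct values, then $\nu\le3n^{(\ell+1)/(\ell+2)}$. For an integer $x\ge2$, the allocation with $x^{\ell+2-j}$ plots of size $x^j$, $1\le j\le\ell$, has $\nu\ge\frac12(n/\ell)^{(\ell+1)/(\ell+2)}$.*

*(ii) The harmonic allocation $m_i=\lfloor2M/i\rfloor$ has $\nu\ge cn/\log n$.*

*(iii) Every allocation satisfies $\nu/(2r)\le m_r\le n/r$ for $4(n/\nu)^2\le r\le M$.*

Thus one, two and three plot sizes allow the exponents $2/3$, $3/4$ and $4/5$. If $\nu$ is within logarithmic factors of $n$, then all but a polylogarithmic number of plots have $m_r$ within logarithmic factors of $n/r$.

The last result treats the lattice version of the sampling scheme of Cuevas et al. (2013).

**Theorem 5.2:** *Let the sites be independent and identically distributed on a cube of side $\lambda$, with point probabilities at most $\kappa/\lambda^d$.*

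*(i) If $K\ge K_0$ and $R^d\ge C_\kappa n^{2/3}$, then $\mathcal R\ge c_\kappa n^{-2/3}$ for every $\lambda$.*

*(ii) If the sites are uniform and the cube consists of $M$ disjoint plots, with $n^{2/3}\le M\le2^dn^{2/3}$, then $\mathcal R\le C_Kn^{-2/3}\log^8n\,\log R$.*

## 6. Discussion and conclusions

For the class $\mathcal F_K$ on a fine lattice, the best accuracy available from an allocation is given by (1), up to logarithms. No arrangement within the plots improves on random placement by more than logarithmic factors. Varying the sampling density between plots changes the exponent of the rate.

The results have limits. The logarithms and constants are not optimized, and no practical gain is claimed for a few hundred sites. The loss averages over lags, so nothing is asserted at a prescribed lag. The fields used in the lower bound are not Gaussian, and Gaussian or smooth subclasses may allow faster rates. Finally, the estimated matrix variogram need not be conditionally negative definite.

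## Appendix A. Proofs of the Results in Sections 3, 4 and 5

### Proof of Theorem 3.1

Let $r$ attain the minimum in (1). Apply the following lemma with $N=\nu$, $T=m_r$ and the first $r-1$ plots exceptional.

**Lemma A.1:** *Let $1\le T\le N$, $K\ge K_0$ and $R^d\ge C_0N$. Suppose that, with probability at least $1/2$, the sites lie in disjoint plots such that, apart from at most $N/T$ exceptional plots, the counts satisfy $m_i\le T$ and $\sum m_i^2\le N^2$. Then $\mathcal R\ge c/N$.*

*Construction.* Put $T'=2^dT$, $S=\lceil16\cdot4^dN\rceil$ and $\alpha=T'/S\le1$. There are at least $|Q|/4$ frequencies $\omega=\pi j/R$ with $j\in Q$ and $1\le j_1\le R-1$. The corresponding functions $\cos\omega^Tk$ are orthogonal on $(\mathbb Z/2R\mathbb Z)^d$, with mean square $1/2$. For large $C_0$ we can choose $2S$ distinct ones, labelled $\omega_{l,0},\omega_{l,1}$ for $1\le l\le S$.

We use the hard-core thinning of Matérn (1986). Mark each lattice point independently with probability $(4R)^{-d}$. Retain a marked point $c$ if no other lies at sup-distance less than $2R$, and call $c+Q$ a *tile*. Tiles are disjoint, and each point is retained with probability $\varrho\ge(4R)^{-d}/4$.

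For $\theta\in\{0,1\}^S$, let $f=0$ outside the tiles. On the tile with corner $c$, let

$$f(s)=T'^{-1/2}\sum_{l=1}^S\beta_{cl}\cos(\omega_{l,\theta_l}^Ts+\phi_{cl}).$$

The $\beta_{cl}$ are Bernoulli$(\alpha)$, the $\phi_{cl}$ are uniform on $[0,2\pi)$, and all are independent. With independent standard Gaussian white noises $W,W'$, set

$$X=f+W+W',\qquad Y=f+W-W'.$$

This field is strictly stationary and centred, and $\gamma_X=\gamma_Y\ge2$ on $H$. Since $\cosh x-1\le x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm f(s)}\le(1+\alpha/T')^S\le e$. Increments with lags in $H$, based at points more than $10R$ apart, are independent. Hence the field belongs to $\mathcal F_{K_0}$ for some $K_0=K_0(d)$.

*Separation.* For $k\in H$, the points $s$ and $s+k$ share a tile with probability $\varrho|Q_k|\ge4^{-d-1}$. The semi-variogram of $f$ is therefore

$$\Gamma_\theta(k)=\frac{\varrho|Q|}2-\frac{\varrho|Q_k|}{2S}\sum_l\cos\omega_{l,\theta_l}^Tk\in[0,1],$$

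and $\rho_\theta=\Gamma_\theta/(2+\Gamma_\theta)$. It follows that

$$|\rho_\theta(k)-\rho_{\theta'}(k)|\ge\frac cS\Big|\sum_l\big(\cos\omega_{l,\theta_l}^Tk-\cos\omega_{l,\theta'_l}^Tk\big)\Big|.$$

The last sum vanishes at $k=0$, and $H$ represents every nonzero residue modulo $2R$. By orthogonality,

$$\|\rho_\theta-\rho_{\theta'}\|^2\ge c\,\mathrm{Ham}(\theta,\theta')/S^2,\tag{A.1}$$

where Ham is the Hamming distance.

*Indistinguishability.* Fix $\theta$ and $l$, and compare the field with the one obtained by deleting the $l$th term from every tile. Reveal the design, the tiles, $W'$, and all $\beta_{cl'},\phi_{cl'}$ with $l'\ne l$. These have the same law in both models, and revealing them can only increase the total variation distance.

After the known terms are subtracted, the observations in different tiles are independent. Those outside the tiles have the same law in both models. A tile with $m$ distinct sites yields $N(0,I_m)$ in the second model, and

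$$(1-\alpha)N(0,I_m)+\alpha\,\mathbb E_\phi N(x_\phi,I_m)$$

in the first, where $|x_\phi|_2^2\le m/T'$ and $x_{\phi+\pi}=-x_\phi$. The total variation distance between these laws is at most $\alpha$. If $m\le T'$, their $\chi^2$ divergence is, with $\phi'$ an independent copy of $\phi$,

$$\alpha^2\big(\mathbb Ee^{x_\phi^Tx_{\phi'}}-1\big)=\alpha^2\big(\mathbb E\cosh(x_\phi^Tx_{\phi'})-1\big)\le\frac{\alpha^2m^2}{T'^2}=\frac{m^2}{S^2}.$$

A translate of $Q$ meets at most $2^d$ disjoint translates, because each of them contains one of its vertices. So, on the event in the hypothesis, at most $2^dN/T$ tiles meet an exceptional plot. The other tiles have counts $m\le T'$, and by Cauchy-Schwarz their squares sum to at most $4^dN^2$. Total variation is subadditive over independent factors, and $1+\chi^2$ is multiplicative. The conditional total variation distance is therefore at most

$$\frac{2^dN\alpha}T+\frac12\big(e^{4^dN^2/S^2}-1\big)^{1/2}\le\frac18 .$$

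If $\theta$ and $\theta'$ differ only in coordinate $l$, their conditional laws are thus within $1/4$ on that event. Unconditionally they are within $5/8$.

*Conclusion.* Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that if the laws at neighbouring vertices of $\{0,1\}^S$ are within total variation $b$, then every $\hat\theta$ has $\max_\theta\mathbb E\,\mathrm{Ham}(\hat\theta,\theta)\ge S(1-b)/2$. Given $\hat\rho$, choose $\hat\theta$ to minimize $\|\hat\rho-\rho_{\hat\theta}\|$. Then $\|\hat\rho-\rho_\theta\|\ge\frac12\|\rho_{\hat\theta}-\rho_\theta\|$, and (A.1) yields $\mathcal R\ge c/S\ge c/N$. ∎

### Proof of Lemma 4.1

If $i\,m_i\ge\nu/2$ for all $i$, take $r_0=1$. Otherwise let $r$ be the largest index with $r\,m_r<\nu/2$. We have $r\le M$ because $\nu\le M+1$. By (1),

$$\frac{\nu^2}4<\sum_{i=r}^Mm_i^2\le\log(eM)\max_{r\le i\le M}i\,m_i^2 .$$

Take $r_0$ to be a maximizer. ∎

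### Proof of Proposition 4.2

Fix the realization, and let $b_i=\mathbb E[w_{i1}\mid c_i]$, $q_i(\omega)=|b_i(\omega)|^2$ and $p=\mathbb Eq_i$. Orthogonality of the characters modulo $3R$ gives, for $k\in H\cup\{0\}$,

$$\sum_\omega q_i(\omega)e^{\mathrm i\omega^Tk}=\frac1{|Q|}\sum_{u\in Q_k}\exp\{\mathrm i\,v^T\Delta_kZ(c_i+u)\}.$$

There is no wrap-around, because $\|u'-u-k\|_\infty<3R$ for $u,u'\in Q$. Taking $k=0$ shows that $q_i$ and $p$ are probability vectors. Taking expectations and using Parseval's identity gives

$$\|\hat\varphi(v,\cdot)-\varphi(v,\cdot)\|^2\le C\,|\Pi y-p|_2^2.\tag{A.2}$$

*Projection.* If $q$ is a probability vector, then

$$|\Pi(q+e+e')-q|_2^2\le|e|_2^2+4|e'|_\infty.\tag{A.3}$$

Indeed, write $x=\Pi(q+e+e')-q$. The projection property gives

$$|x|_2^2\le(e+e')^Tx\le\tfrac12|e|_2^2+\tfrac12|x|_2^2+2|e'|_\infty.$$

*Noise within plots.* Let $B$ be a set of $r$ plots, each with at least $2h\ge2$ sites. Put $e_i'=b_i'-b_i$ and $e_i''=b_i''-b_i$. Then $\mathrm{Av}_B(I_i^h-q_i)=E_1+E_2$, where

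$$E_1=\mathop{\mathrm{Av}}_B\mathrm{Re}\big(e_i'\overline{b_i}+b_i\overline{e_i''}\big),\qquad E_2=\mathop{\mathrm{Av}}_B\mathrm{Re}\big(e_i'\overline{e_i''}\big).$$

Given the corners, the $e_i',e_i''$ are independent and centred, and each coordinate has variance at most $1/h$. Since $|b_i|_2=1$, we get $\mathbb E|E_1|_2^2\le2/(rh)$.

Let $x_i',x_i''$ be the real parts of $e_i'(\omega),e_i''(\omega)$, or the imaginary parts. Hoeffding's lemma gives $\mathbb Ee^{tx_i'}\le e^{t^2/2h}$, and likewise for $x_i''$. Hence, for $|t|<h$,

$$\mathbb Ee^{tx_i'x_i''}\le\mathbb Ee^{t^2x_i''^2/2h}\le(1-t^2/h^2)^{-1/2}.$$

With $t=\pm h/(2\sqrt r)$ this gives $\mathbb E\exp(t\sum_Bx_i'x_i'')\le2$. Summing over $\omega$ and the two signs, Jensen's inequality yields $\mathbb E|E_2|_\infty\le4\log(4|\Omega|)/(h\sqrt r)$. Thus

$$\mathbb E|E_1|_2^2+\mathbb E|E_2|_\infty\le\frac{C\log R}{h\sqrt r}.\tag{A.4}$$

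Taking $r=1$ and applying (A.3), we obtain

$$\mathbb E|\hat q_i^h-q_i|_2^2\le\frac{C\log R}{h+1}.\tag{A.5}$$

This also holds for $h=0$.

*Combining the blocks.* Put $G_i=q_i-\hat q_i^{h_1}$ for $i\in B_0$, and $G_i=\hat q_i^{h_j}-\hat q_i^{h_{j+1}}$ for $i\in B_j$, $j\ge1$. The $G_i$ are independent. The law of $\hat q_i^h$ does not depend on $i$, so $\sum_j\mathrm{Av}_{B_j}\mathbb EG_i$ telescopes to $p$. Therefore

$$y-p=E_1+E_2+E_3,\qquad E_3=\sum_{j=0}^J\mathop{\mathrm{Av}}_{B_j}(G_i-\mathbb EG_i),$$

where $E_1,E_2$ are taken with $B=B_0$ and $h=h_0$.

By (A.5), $\mathbb E|G_i|_2^2\le C\log R/(h_{j+1}+1)$ for $i\in B_j$. By Lemma 4.1,

$$|B_j|(h_{j+1}+1)\ge r_{j+1}m_{r_{j+1}}/8\ge\nu/16 .$$

Hence $\mathbb E|E_3|_2^2\le C(J+1)\log R/\nu$, and $J\le\log_2n$. Lemma 4.1 also gives $h_0\sqrt{r_0}\ge c\nu/\sqrt{\log n}$. The result follows from (A.2), (A.4) and (A.3) with $e=E_1+E_3$, $e'=E_2$. ∎

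### Proof of Lemma 4.3

By (A1) and Minkowski's inequality, $\sigma=\sigma_U$ is even and subadditive on $\mathbb Z^d$. Let $t$ be the least number for which $B=\{k\in H:\sigma(k)\le t\}$ has $\mu(B)\ge1/n$. Put $H_U=\{k\in H:\sigma(k)\ge t\}$, so that $\mu(H\setminus H_U)<1/n$.

Suppose that $t_U^*$ takes at least $3r+1$ values on $H_U$. Keeping every third value gives $k_0,\dots,k_r\in H_U$ with $\sigma(k_i)>4\sigma(k_{i-1})$. Consequently

$$\sigma(k_i)>2t+\sum_{1\le j<i}\sigma(k_j),\qquad1\le i\le r.$$

The $2^r$ sets $B+\sum_{i=1}^r\epsilon_ik_i$, with $\epsilon\in\{0,1\}^r$, are then disjoint. If two of them met, subadditivity would contradict the display at the largest index where their $\epsilon$ differ. All of them lie in the cube $\|k\|_\infty\le(r+1)R$, which has at most $2(r+1)^d|H|$ points. Hence $2^r\le2n(r+1)^d$, and $r\le C\log n$. ∎

### Proof of Theorem 3.2

The loss is bounded, so we may assume $\nu\ge4$ and $a\le n$. There are then at least $\nu/4$ even-numbered plots. The odd-numbered plots have effective size at least $\nu/2$, because

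$$r\,m_{2r-1}\ge\tfrac12(2r-1)m_{2r-1},\qquad\sum_{r\le i\le\lceil M/2\rceil}m_{2i-1}^2\ge\tfrac12\sum_{i=2r-1}^Mm_i^2,\qquad\lceil M/2\rceil+1\ge\nu/2.$$

Put $\delta=\log n\log R/\nu$. By Proposition 4.2 and Minkowski's inequality, for every realization,

$$\mathbb E\big\|[F]_\cdot-\langle F\rangle_\cdot\big\|^2\le C\delta\tag{A.6}$$

for each fixed $F$ of the form $g(\Delta_kU/t)$ or $\psi(\Delta_kU/t)\psi(\Delta_kV/t')$. This holds also given the even-numbered plots.

*Good lags.* Let $\zeta(k)=\sum_U\langle\xi_U^2\mathbf 1\{|\xi_U|>a\}\rangle_k$. Jensen's inequality gives $\mathbb E\|\zeta\|^2\le4\tau(a)$. Call $k$ *good* if $k\in H_X\cap H_Y$, $\varepsilon(k)\le1/2$ and $\zeta(k)\le1/4$. By Markov's inequality, the other lags have expected measure at most $C\{\eta^2+\tau(a)+1/n\}$. At a good lag,

$$\langle\xi_U^2\rangle_k\le\tfrac32,\qquad\langle\xi_U^2\mathbf 1\{|\xi_U|\le a\}\rangle_k\ge\tfrac14.\tag{A.7}$$

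Condition on the field, fix $U$, and omit it from the notation.

*The list contains the right scale.* The first two sites of a plot differ by $k\in H$ with probability $|Q_k|/|Q|^2\ge2^{-d}/|H|$. Given this, the first site has law $P_k$. If $k$ is good, (A.7) gives

$$P_k\{\tfrac14\le|\xi|\le a\}\ge\frac3{16a^2},$$

and on this event Step 1 collects $t^*(k)$.

Let $x_t$ be the measure of the good lags with $t^*=t$. The value $t$ is missing from the list with probability at most $\exp(-c\nu x_t/a^2)$. By Lemma 4.3, the good lags whose scale is missing have expected measure at most

$$\sum_tx_t\exp(-c\nu x_t/a^2)\le Ca^2\log n/\nu .$$

*The search succeeds.* Let $k$ be good, with $t^*(k)$ in the list. The function $g$ increases with $|x|$, and $\frac12\min(x^2,1)\le g(x)\le x^2$. So (A.7) implies

$$\langle g(\Delta_kU/t)\rangle_k\ge\frac1{8a^2}\ \text{ if }t\le a\sigma(k),\qquad\langle g(\Delta_kU/t)\rangle_k\le\frac1{32a^2}\ \text{ if }t\ge8a\sigma(k).$$

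Call a comparison *accurate* if the estimate it uses is within less than $1/(32a^2)$ of this census value. Accurate comparisons preserve the inequalities $t_l<8a\sigma(k)$ and $t_u>a\sigma(k)$. A run with only accurate comparisons ends with $t_l<t^*(k)$ and $u=l+1$. It therefore returns

$$a\sigma(k)<\hat t\le t^*(k)<16a\sigma(k).\tag{A.8}$$

Such an output lies in the nonrandom set $\mathcal T_U=\{2^{-i}t^*(k):k\in H_U,\ 0\le i\le3\}$, which has at most $C\log n$ elements.

Given the list, a run is determined by its output and has at most $C\log n$ comparisons. Let $\mathcal N$ be the set of scales examined by the runs with output in $\mathcal T_U$. Then $|\mathcal N|\le C\log^2n$, and $\mathcal N$ does not depend on the odd-numbered plots.

If the run at $k$ has an inaccurate comparison, the first one occurs at a scale in $\mathcal N$. To see this, redo that comparison and all later ones with the exact census values. The resulting run is accurate, so its output lies in $\mathcal T_U$, and it examines the scale in question.

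Apply (A.6) and Markov's inequality at each $t\in\mathcal N$. The lags under consideration at which (A.8) fails have expected measure at most $Ca^4\delta\log^2n$.

*The final estimate.* Let $k$ be good and let (A.8) hold for both variables. The quantity $(\hat t_U/\sigma_U)\psi(\Delta_kU/\hat t_U)$ equals $\xi_U$ when $|\xi_U|\le a$, and is always at most $|\xi_U|$ in modulus. With $F_{t,t'}=\psi(\Delta_kU/t)\psi(\Delta_kV/t')$, it follows that

$$\frac{|\hat\gamma_{UV}-\gamma_{UV}|}{\sqrt{\gamma_U\gamma_V}}\le\varepsilon(k)+2\zeta(k)+256a^2\max_{t\in\mathcal T_U,\,t'\in\mathcal T_V}\big|[F_{t,t'}]_k-\langle F_{t,t'}\rangle_k\big|.$$

Square this, bound the maximum by the sum over its $C\log^2n$ terms, integrate, and use (A.6). Adding the measures of the excluded lags bounds the second term in the theorem by $C\{\eta^2+\tau(a)+a^4\delta\log^2n\}$.

Finally, write $e^2=\sum_{U,V}(\hat\gamma_{UV}-\gamma_{UV})^2/(\gamma_U\gamma_V)$. If $e\le1/2$, both ratios $\hat\gamma_U/\gamma_U$ lie in $[1/2,3/2]$, so $|\hat\rho-\rho|\le Ce$. Otherwise $|\hat\rho-\rho|\le2$. Thus $(\hat\rho-\rho)^2\le C\min(1,e^2)$, which bounds the first term. ∎

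### Proof of Proposition 5.1

(i) Let $n_1<\dots<n_\ell$ be the distinct sizes, $n_0=1$ and $x=n^{1/(\ell+2)}$. Let $j\ge0$ be the first index with $n_{j+1}>xn_j$, or $j=\ell$ if there is none. Then $n_j\le x^\ell$. Let $r-1$ be the number of plots larger than $n_j$. We have $m_r=n_j$, $(r-1)n_j\le n/x$ and $\sum_{i=r}^Mm_i^2\le nn_j$. Hence

$$\nu\le n/x+x^\ell+\sqrt{nx^\ell}\le3n/x .$$

In the stated allocation, $n=\ell x^{\ell+2}$, and the first $x^2$ plots have size $x^\ell$. If $r\ge x^2/2$, then $r\,m_r\ge x^{\ell+1}$. If $r<x^2/2$, the square root in (1) is at least $x^{\ell+1}/\sqrt2$.

(ii) Here $r\,m_r\ge M$ for all $r\le M+1$, and $n\le2M\log(eM)$.

(iii) Monotonicity gives $m_r\le n/r$. The square root in (1) is therefore at most $\sqrt{nm_r}\le n/\sqrt r\le\nu/2$, which forces $r\,m_r\ge\nu/2$. ∎

### Proof of Theorem 5.2

(i) Cover the cube by $M=\lceil\lambda/2R\rceil^d$ disjoint plots. If $M\le n^{2/3}$, apply Lemma A.1 with $T=1$, $N=n^{2/3}$ and all plots exceptional.

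Otherwise $\lambda>2R$, and each plot has probability at most $2^d\kappa/M$. The counts then satisfy

$$\mathbb E\sum m_i^2\le n+2^d\kappa n^2/M\le(1+2^d\kappa)n^{4/3}.$$

By Markov's inequality, Lemma A.1 applies with $T=N=\{2(1+2^d\kappa)\}^{1/2}n^{2/3}$ and no exceptional plots.

(ii) We may take $n$ large. Let $D$ be the set of the $M$ corners, and draw $M$ corners independently and uniformly from $D$. Put $L=\lceil\log n\rceil$ and $m=\lfloor n/(2ML)\rfloor$. Assign to each draw the next $m$ unused sites of its plot. If the supply runs out, continue with fictitious independent uniform sites. This is a random plot design with $M$ plots of size $m$, for which

$$\nu\ge c\min(M,m\sqrt M)\ge cn^{2/3}/\log n .$$

No fictitious site is needed if every plot contains at least $n/(2M)$ sites and is drawn at most $L$ times. By Chernoff's bound and a union bound, this fails with probability at most $Me^{-n/(8M)}+M/L!\le C/n$. In that case set $\hat\rho=0$.

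The plots are disjoint, so $P_k(s)\le1/(MR^d)$, and (2) gives $\eta^2\le4K/M$. Theorem 3.2 with $a=2K\log n$ completes the proof. ∎
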